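# Optimal confidence sets for births and deaths in the density filtration

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for the persistence diagram of a density are usually bottleneck balls, which give every birth and death the same uncertainty in both directions. We determine the shape of an optimal confidence set. Coverage is required uniformly over a Hölder class of order $s<2$ in dimension $d$, and size is measured at each smooth Morse density. The optimal margin of error for a birth or death depends on its Morse index and on the direction of the error, with a phase transition at index $d/2$. The stability bound has the right order only above local maxima and below local minima. In all other cases it can be improved, by a logarithmic factor or by a power of the sample size. We construct one confidence set that achieves all these improvements, and we prove lower bounds at every smooth Morse density. The bounds agree up to constants, except for a logarithmic gap at the middle index in even dimensions $d\ge4$.

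## 1 Introduction

The upper level sets of a density $p$ describe the clusters, loops and voids of a distribution. The persistence diagram records the level at which each feature is born and the level at which it dies. To interpret a diagram estimated from $n$ observations, we need to know how accurately the data determine these levels.

The standard answer uses the stability theorem. Fasy et al. [2014] bootstrap the sup-norm error of a kernel density estimator (KDE) and report a bottleneck ball. Shin et al. [2017] do the same for KDE filtrations on Rips complexes, and Chazal et al. [2014] bootstrap the bottleneck distance directly. These methods target a smoothed density. For an $s$-Hölder density itself, accounting for the bias in the sup-norm approach gives a radius of order $(\log n/n)^{s/(2s+d)}$. This is also the worst-case rate for estimating the diagram; see Henneuse [2024] for degree zero.

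A ball, however, is as wide in every coordinate as it is in the hardest one. Fasy et al. [2014] raise the possibility of giving each point of the diagram a region of its own size and shape. The goal of this paper is to find the best possible regions, for the diagram of the density itself.

The answer has a geometric explanation. A single narrow bump raises a local maximum. To raise the level at which two clusters merge, the density must rise along a whole path through the saddle. In general, raising a critical value of index $j$ requires a $j$-dimensional membrane, and lowering it requires a $(d-j)$-dimensional one. The margin of error is the largest height at which such a membrane can hide in the sampling noise. Two independent random membranes typically miss each other when $2j<d$ and intersect when $2j>d$. This produces the phase transition.

We follow the theory of adaptive confidence intervals [Low, 1997, Cai and Low, 2004] in requiring coverage over a large class and measuring length at a given member of it. For the value of a density at a point, the length cannot be of smaller order than $n^{-s/(2s+d)}$, however smooth the true density is. Topological quantities behave differently. For instance, the optimal two-sided interval for the merge height of two planar clusters has length of order $(n\sqrt{\log n})^{-s/(2s+2)}$.

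Our proofs build on work on detecting a path in a noisy lattice. Arias-Castro et al. [2008] obtained lower bounds for that problem from the unpredictable paths of Benjamini et al. [1998] and Häggström and Mossel [1998]. We extend their approach to membranes. In the plane it loses a logarithmic factor, which we remove with a random curve built from rotation invariant diffeomorphisms. Our planar test adapts the iterated quadratic statistic of Chatterjee and Zeitouni [2018].

### 1.1 Notation

We work on the torus $\mathbb X=\mathbb R^d/\mathbb Z^d$, and homology has coefficients in $\mathbb Z_2$. We write $\mathcal B(x,r)$ for a closed ball and $\mathbb P_p$ for the law of a sample from $p$. For $0<s\le1$, let $[f]_s=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^s$. For $1<s<2$, let $[f]_s=[\nabla f]_{s-1}$. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2 Background

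We refer to Edelsbrunner and Harer [2010] for persistent homology and to Milnor [1963] for Morse theory.

### 2.1 Persistence diagrams

For a continuous $f:\mathbb X\to\mathbb R$, let $\mathrm{Dgm}(f)$ be the persistence diagram of the filtration $\{f>t\}$, in all degrees. Closed upper level sets give the same diagram. Essential classes die at $-\infty$. The bottleneck distance $d_B$ matches points of equal degree.

**Theorem 1** (Stability; Cohen-Steiner et al. [2007], Chazal et al. [2016]). *For continuous $f$ and $g$, $d_B(\mathrm{Dgm}(f),\mathrm{Dgm}(g))\le\|f-g\|_\infty$.*

**Theorem 2** (Symmetry; Cohen-Steiner et al. [2009]). *The diagram of $-f$ is obtained from that of $f$ as follows. A finite point $(b,e)$ of degree $k$ becomes $(-e,-b)$ in degree $d-1-k$. An essential birth $b$ of degree $k$ becomes $-b$ in degree $d-k$.*

Theorem 2 extends from Morse functions to continuous functions by Theorem 1.

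### 2.2 Morse functions

Let $q$ be a smooth Morse function with critical points $x_1,\dots,x_M$ and distinct critical values $t_1,\dots,t_M$. The *index* $j_i$ is the number of positive eigenvalues of the Hessian at $x_i$, so local maxima have index $0$. Each $t_i$ appears exactly once as a coordinate of $\mathrm{Dgm}(q)$, either as a birth in degree $j_i$ or as a death in degree $j_i-1$. Put $\epsilon(q)=\frac1{20}\min_{i\ne i'}|t_i-t_{i'}|$.

**Definition 1.** If $d_B(\mathcal P,\mathrm{Dgm}(q))<\epsilon(q)$, then each point of $\mathrm{Dgm}(q)$ has exactly one point of $\mathcal P$ of the same degree within distance $\epsilon(q)$. Let $t_i(\mathcal P)$ be the coordinate that corresponds to $t_i$, and write $t_i(p)=t_i(\mathrm{Dgm}(p))$.

## 3 Definitions and statistical model

We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $p$ on $\mathbb X$. Fix $s\in(0,2)$, $L>0$ and $\alpha\in(0,1/2)$.

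**Assumption 1.** The density belongs to the class $\Sigma$ of all densities with $[p]_s\le L$.

**Definition 2.** A random set of diagrams $\widehat C$ is *honest* if
$$\liminf_{n\to\infty}\ \inf_{p\in\Sigma}\mathbb P_p\big(\mathrm{Dgm}(p)\in\widehat C\big)\ge1-\alpha .$$

We measure the size of a confidence set at the following densities, which are dense in $\Sigma$ for the sup-norm.

**Definition 3.** A density $q$ is *regular* if it is positive, $C^\infty$, Morse with distinct critical values, and $[q]_s<L$. The *upper and lower margins* of $\widehat C$ at the critical value $t_i$ of $q$ are
$$W_i^\pm(\widehat C)=\sup\big\{\pm(t_i(\mathcal P)-t_i):\ \mathcal P\in\widehat C,\ d_B(\mathcal P,\mathrm{Dgm}(q))<\epsilon(q)\big\}.$$

For $0\le j\le d$, define
$$
r_n(j)=\begin{cases}
(\log n/n)^{s/(2s+d)}, & j=0,\\
n^{-s/(2s+d)}, & 0<j\le d/2,\ d\ge3,\\
(n\sqrt{\log n})^{-s/(2s+2)}, & j=1,\ d=2,\\
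n^{-s/\left(2s+d-(2j-d)(2-s)/4\right)}, & d/2<j<d,\\
n^{-2/(4+d)}, & j=d.
\end{cases}\tag{1}
$$
The order of $r_n(j)$ is nonincreasing in $j$. Let $\underline r_n(j)=r_n(j)$, except that for $2j=d\ge4$ we set $\underline r_n(j)=\big(n(\log n)^{(j+1)/2}\big)^{-s/(2s+d)}$.

## 4 Optimal confidence set for the persistence diagram

We start from a sup-norm band and then remove densities whose births and deaths are contradicted by the data. As in Robins and van der Vaart [2006], one half of the sample gives a pilot estimate and the other half is used to check it.

First, let $\widehat p$ be a KDE with a smooth, symmetric, compactly supported kernel and bandwidth $(\log n/n)^{1/(2s+d)}$. For a large constant $A_0$ and $\Delta_n=A_0r_n(0)$, the standard sup-norm bound [Giné and Nickl, 2016, Section 5.1] gives
$$\sup_{p\in\Sigma}\mathbb P_p(\|\widehat p-p\|_\infty>\Delta_n)\to0.\tag{2}$$

Second, let $g$ be the Fourier projection estimator computed from the first half of the sample. We use the frequencies $|k|_\infty\le n^{1/(40d)}$ and round the coefficients to multiples of $1/n$, so that $g$ takes finitely many values.

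Third, suppose that $g$ is Morse with $M$ distinct critical values and that $3\Delta_n<\epsilon(g)$. Otherwise we skip this step. With $t_i(\cdot)$ defined relative to $g$, consider the hypotheses
$$
\begin{aligned}
\mathcal H_0&=\{p:\|p-g\|_\infty\le n^{-9/20}\},\\
\mathcal H_i^\pm(\delta)&=\{p\in\Sigma:\|p-g\|_\infty\le3\Delta_n,\ \pm(t_i(p)-t_i(g))>\delta\}.
\end{aligned}
$$
Let $\delta_i^\pm$ be the smallest $\delta\in\{3\Delta_n2^{-k}:0\le k\le n\}$ for which some test of $\mathcal H_0$ against $\mathcal H_i^\pm(\delta)$, based on $\lfloor n/2\rfloor$ observations, has both worst-case errors at most $\alpha/(2M)$. Such a $\delta$ exists because $\mathcal H_i^\pm(3\Delta_n)$ is empty. Tests may be randomized, and Appendix B.2 constructs tests that suffice for our rates.

We run these $2M$ tests on the second half of the sample. Let $\mathcal E$ be the union of the sets $\mathcal H_i^\pm(\delta_i^\pm)$ whose tests accept $\mathcal H_0$. Our confidence set is
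$$\widehat C_\alpha=\{\mathrm{Dgm}(p):\ p\in\Sigma\setminus\mathcal E,\ \|p-\widehat p\|_\infty\le\Delta_n\}.\tag{3}$$

**Theorem 3.** *The set $\widehat C_\alpha$ is honest and has bottleneck diameter at most $2\Delta_n$. For every regular $q$ there is a constant $C$ such that, with $\mathbb P_q$-probability at least $1-\alpha-o(1)$,*
$$W_i^+(\widehat C_\alpha)\le C\,r_n(j_i)\quad\text{and}\quad W_i^-(\widehat C_\alpha)\le C\,r_n(d-j_i)\qquad\text{for all }i.$$

The next theorem holds at every regular density, even for a confidence set designed with that density in mind. Probabilities are outer probabilities where necessary.

**Theorem 4.** *Let $q$ be regular and $\eta>0$. There is $c>0$ such that, for every honest $\widehat C$ and every $i$, each of the events*
$$W_i^+(\widehat C)\ge c\,\underline r_n(j_i),\qquad W_i^-(\widehat C)\ge c\,\underline r_n(d-j_i)$$
*has $\mathbb P_q$-probability at least $1-\alpha-\eta-o(1)$. In each case the event can be witnessed by a diagram whose other coordinates $t_{i'}$ move by an amount of smaller order.*

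The significance of a feature is usually judged by its lifetime. A feature of degree $k$ is born at index $k$ and dies at index $k+1$, so the two theorems give the following.

**Corollary 5.** *Consider a finite point of degree $k$ in the diagram of a regular density, and let $j=\min(k+1,d-k)$. With the probabilities above, the lower confidence bound for its lifetime given by $\widehat C_\alpha$ falls short of the true lifetime by at most $Cr_n(j)$. For every honest confidence set it falls short by at least $c\,\underline r_n(j)$.*

Every density has a maximum. Hence Theorem 4 forces an honest bottleneck ball to have radius at least of order $r_n(0)$. At every saddle, the interval given by (3) is of strictly smaller order.

## 5 Examples

The table lists the optimal margins for Lipschitz densities ($s=1$). Every entry is sharp up to constants.

| $d$ | Index | Typical event | Upper margin | Lower margin |
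|---|---|---|---|---|
| 2 | 0 | a cluster is born | $(\log n/n)^{1/4}$ | $n^{-1/3}$ |
| 2 | 1 | clusters merge, or a loop is born | $n^{-1/4}(\log n)^{-1/8}$ | $n^{-1/4}(\log n)^{-1/8}$ |
| 2 | 2 | a loop dies | $n^{-1/3}$ | $(\log n/n)^{1/4}$ |
| 3 | 0 | a cluster is born | $(\log n/n)^{1/5}$ | $n^{-2/7}$ |
| 3 | 1 | clusters merge, or a loop is born | $n^{-1/5}$ | $n^{-4/19}$ |
| 3 | 2 | a loop dies, or a void is born | $n^{-4/19}$ | $n^{-1/5}$ |
| 3 | 3 | a void dies | $n^{-2/7}$ | $(\log n/n)^{1/5}$ |

In three dimensions, the lifetime of a loop can be bounded from below with error $n^{-4/19}$, while for a cluster or a void the best error is $n^{-1/5}$. The reason is that a filament can join two clusters or puncture a void, but it takes a surface to cut or fill a loop.

## 6 Conclusions

We have found the optimal margin of error for every birth and death in the plane and in all odd dimensions, and for all but the middle index in the remaining dimensions. One confidence set attains all of these margins.

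Three questions remain. For $2j=d\ge4$, our bounds differ by a power of $\log n$. We have not treated $s\ge2$, where the membranes used here can no longer be thin. Finally, the set (3) establishes what is statistically possible, but we have not given an efficient algorithm for it.

## References

E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 36:1726–1757, 2008.

I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 26, 1998.

T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*, 32, 2004.

S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.*, 28, 2018.

F. Chazal, B. T. Fasy, F. Lecci, B. Michel, A. Rinaldo, and L. Wasserman. Robust topological inference: Distance to a measure and kernel distance. arXiv:1412.7197, 2014.

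F. Chazal, V. de Silva, M. Glisse, and S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37:103–120, 2007.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Found. Comput. Math.*, 9, 2009.

H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction*. AMS, 2010.

B. T. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan, and A. Singh. Confidence sets for persistence diagrams. *Ann. Statist.*, 42:2301–2339, 2014.

E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 26, 1998.

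H. Henneuse. Persistence-based modes inference. arXiv:2407.15449, 2024.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

M. G. Low. On nonparametric confidence intervals. *Ann. Statist.*, 25, 1997.

J. Milnor. *Morse Theory*. Princeton University Press, 1963.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.*, 34, 2006.

J. Shin, J. Kim, A. Rinaldo, and L. Wasserman. Confidence sets for persistent homology of the KDE filtration. 2017.

## A Local description of births and deaths

Let $q$ be a smooth Morse function with distinct critical values. Fix $i$ and write $j=j_i$. By the Morse lemma, there are coordinates $(u,v)\in\mathbb R^j\times\mathbb R^{d-j}$ around $x_i$ in which
$$q=t_i+|u|^2-|v|^2.$$
Fix $0<\epsilon\le\epsilon(q)$ so small that these coordinates are defined on the ball $|u|^2+|v|^2\le10\epsilon$. We call this ball the chart.

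**Lemma 6.** *Let $p$ be continuous with $\|p-q\|_\infty<\epsilon$, and let $0<\delta<\epsilon$.*

*(a) If $t_i(p)>t_i+\delta$, then for every $a\in\mathbb R^j$ with $|a|\le1/2$ there is a point with $u=a\sqrt{\delta+|v|^2}$ at which $p-q\ge\delta/2$.*

*(b) If $t_i(p)>t_i+\delta$ and $j\ge1$, there is a path from $\{u=0\}$ to $\{|u|^2=\delta/2\}$ on which $p-q\ge\delta/2$ and $|u|^2+|v|^2\le\|p-q\|_\infty$.*

*(c) Let $F$ be a continuous map from the $j$-disc $\{|u|^2\le3\epsilon\}$ into the part of the chart where $|v|^2<4\epsilon$, with $F(u)=(u,0)$ on the boundary. If $p\circ F>t_i+\delta$, then $t_i(p)\ge t_i+\delta$.*

*Proof.* Put $Q=\{q\ge t_i-2\epsilon\}$, $Q^+=\{q\ge t_i+2\epsilon\}$ and $U_t=\{p>t\}$. For $|t-t_i|\le\epsilon$ we have $Q^+\subset U_t\subset Q$. The homology $H_*(Q,Q^+)$ is $\mathbb Z_2$ in degree $j$, generated by the disc $\{v=0,|u|^2\le3\epsilon\}$. Call $t$ *spanning* if $H_j(U_t,Q^+)\to H_j(Q,Q^+)$ is nonzero. We claim that
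$$t\text{ is spanning if }t<t_i(p),\text{ and is not spanning if }t>t_i(p).\tag{4}$$

Suppose first that $t_i$ is a birth, so that $\partial:H_j(Q,Q^+)\to H_{j-1}(Q^+)$ vanishes. By the exact sequences of the pairs, the image of $H_j(U_t)\to H_j(Q)$ has codimension $0$ if $t$ is spanning, and codimension $1$ otherwise. The map $H_j(Q)\to H_j(U_{t_i-3\epsilon})$ is injective, because $U_{t_i-3\epsilon}\subset\{q\ge t_i-4\epsilon\}$ and this last set deformation retracts onto $Q$. So the dimension of the image counts the degree $j$ bars of $p$ that contain $[t_i-3\epsilon,t]$. By Theorem 1, this count changes only at $t=t_i(p)$, where it drops by one. This gives (4).

If $t_i$ is a death, then $\partial$ is injective. The kernel of $H_{j-1}(Q^+)\to H_{j-1}(U_t)$ therefore has dimension $1$ if $t$ is spanning, and dimension $0$ otherwise. The map $H_{j-1}(U_{t_i+3\epsilon})\to H_{j-1}(Q^+)$ is onto, because $U_{t_i+3\epsilon}\supset\{q\ge t_i+4\epsilon\}$. Counting the degree $j-1$ bars that contain $[t,t_i+3\epsilon]$ again gives (4).

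For $|a|\le1/2$, let $\gamma_a$ be the $(d-j)$-disc $\{u=a\sqrt{\delta+|v|^2},\ |v|^2\le4\epsilon\}$. On it, $q\le t_i+\delta/4-3|v|^2/4$. Thus $\gamma_a$ avoids $Q^+$, and its boundary avoids $Q$. It meets the generating disc once, transversally. Hence the mod 2 intersection number with $\gamma_a$ is the isomorphism $H_j(Q,Q^+)\to\mathbb Z_2$.

(a) By (4), the generator is represented by a relative cycle in $U_{t_i+\delta}$. This cycle meets $\gamma_a$, where $q\le t_i+\delta/4$.

(b) Split that cycle according to the path components of its support. One piece still represents the generator, so it meets $\gamma_0$. Let $Q_0$ be the part of $Q$ in the chart where $|u|^2\le\delta/2$. This set is star-shaped and disjoint from $Q^+$. If the piece stayed in $Q_0$, it would be an absolute $j$-cycle in a contractible set, and so would be trivial. Hence it contains a path in $Q_0$ from $\gamma_0$ to $\{|u|^2=\delta/2\}$. On this path $p>t_i+\delta$ and $|u|^2\le\delta/2$, which gives both inequalities.

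(c) The straight-line homotopy from $F$ to the generating disc fixes the boundary and avoids $\partial\gamma_0$. So $F$ has intersection number $1$ with $\gamma_0$, and $t_i+\delta$ is spanning. □

By Theorem 2, applying the lemma to $-q$ and $-p$ gives the same statements for lowering $t_i$, with $d-j$ in place of $j$. The arguments below apply to either sign of the perturbation, so we write them for upper margins only.

## B Proofs

### B.1 Detecting a path in the plane

We identify the unit cells $I$ of the plane with their centers. A set of cells *follows* a path if every point of the path is within distance $3$ of one of them. The next lemma adapts the argument of Chatterjee and Zeitouni [2018] so that the means off the path can be arbitrary nonnegative numbers.

**Lemma 7.** *There is a constant $A_1$ with the following property. Let $B_I\in\{-1,1\}$ be independent signs with means $\beta_I\ge0$, indexed by the cells of a square of side at most $N(\log N)^{1/4}$. There is a test, with worst-case errors tending to $0$ as $N\to\infty$, of $\beta\equiv0$ against the alternative that the cells with $\beta_I\ge A_1/\sqrt{\log N}$ follow a path of diameter at least $N$.*

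*Proof.* We pad the square with fair signs where needed.

(Step 1) Let $\xi_I$ be independent variables with means $m_I\in[0,1]$ and variances at most $1$. On an $R\times R$ block of cells, put $T=\sum_{I\ne I'}a_{II'}\xi_I\xi_{I'}$, where $a_{II'}=|I-I'|^{-1}$ and $a_{II}=0$. We have $\sum_{J}a_{JI}^2\le C\log R$. For $I\neq I'$ we also have $\sum_Ja_{JI}a_{JI'}\le C\log(3R/|I-I'|)\le CRa_{II'}$. Therefore
$$\operatorname{Var}T\le2\sum_{I,I'} a_{II'}^2+4\sum_J\Big(\sum_Ia_{JI}m_I\Big)^2\le C\big(R^2\log R+R\,\mathbb ET\big).\tag{5}$$
For a large constant $C_1$, the block variable $\xi'=T/(C_1R\sqrt{\log R})$ thus has variance at most $1$ whenever its mean is at most $1$.

(Step 2) Tile the plane by such blocks, with $R$ large. Call a cell good if $m_I\ge\nu$, and suppose that the good cells follow a path of diameter at least $R$. Fix a point $x$ of the path.

For each dyadic $r\in[C,R/8]$, the disc $\mathcal B(x,R)$ contains at least $cR/r$ disjoint discs of radius $r$ centered on the path. Each of them contains at least $r/10$ good cells and meets at most four blocks. So each contains at least $cr^2$ pairs of good cells that share a block.

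Give these pairs weight $1/r$ and sum over $r$. The total weight is at least $cR\log R$, and a pair $I,I'$ receives weight at most $4a_{II'}$. A bounded number of blocks meet $\mathcal B(x,R)$, so one of them has $\mathbb E\xi'\ge c\nu^2\sqrt{\log R}$. Hence, after rescaling by $R$, the blocks with at least this mean follow the path.

(Step 3) Starting from the signs, iterate this construction with $R_k=\lfloor N^{2^{-k-2}}\rfloor$ for $k=0,1,\dots$. Put
$$\nu_0=A_1/\sqrt{\log N},\qquad \nu_{k+1}=\min\big(1,c\nu_k^2\sqrt{\log R_k}\big).$$
Until $\nu_k$ reaches $1$, the numbers $b_k=\nu_k\sqrt{\log N}$ satisfy $b_{k+1}\ge c2^{-k/2}b_k^2$. For large $A_1$ this gives $b_k\ge e^{2^k}$. So $\nu_k$ reaches $1$ by step $\lceil\log_2\log\log N\rceil$, while $R_k$ is still large. We stop there.

All means are polynomials in $\beta$ with nonnegative coefficients and no constant term. Whenever a block variable has mean above $1$, multiply the $\beta_I$ inside that block by a common factor to make the mean equal to $1$. This keeps all earlier means in $[0,1]$. We obtain $0\le\beta'\le\beta$ under which Steps 1 and 2 apply at every level.

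In the units of the last level, the path has diameter at least $D=N/\prod_kR_k\ge\sqrt N$, and the square has side at most $2D(\log N)^{1/4}$. Compute $T$ over the whole square. Under $\beta\equiv0$ its mean is $0$. Under $\beta'$ its mean is at least $cD\log D$, by the count in Step 2. By (5) and Chebyshev's inequality, rejecting when $T\ge cD\log D/2$ has error $o(1)$ under $\beta\equiv0$ and under $\beta'$. The rejection region does not depend on $\beta$.

(Step 4) We finish with the standard compression of the rejection region. Fix a cell $I$. Whenever a configuration with $B_I=-1$ is in the region and its flip at $I$ is not, replace it by its flip. This preserves the size of the region, and does not decrease its probability under any product law with nonnegative means. Repeating the operation ends with an increasing event. Its probability under $\beta$ is at least its probability under $\beta'$. □

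### B.2 The upper bound

**Proposition 8.** *Let $q$ be regular and $\eta>0$. There are constants $A,n_0$ and a $C^4$ neighborhood of $q$ with the following property. For every smooth $g$ in this neighborhood, every $n\ge n_0$ and every $i$, some test of $\mathcal H_0$ against $\mathcal H_i^+(Ar_n(j_i))$, based on $\lfloor n/2\rfloor$ observations, has both errors at most $\eta$.*

*Proof.* In a small neighborhood of $q$, the function $g$ is bounded below, satisfies $[g]_s\le L$, and is Morse with the same indices as $q$. Its Morse charts have uniform size and uniform bi-Lipschitz constants. We apply Lemma 6 with $g$ in place of $q$. Write $j=j_i$ and $\delta=Ar_n(j)$. The constants $c,C$ below do not depend on $A$ or $g$.

*Case $j=0$.* The alternative is empty when $A\ge3A_0$.

*Case $j=d$.* By Lemma 6(a), every alternative has $p-g\ge\delta/2$ on $\{|u|^2\le\delta/4\}$. Under $\mathcal H_0$ we have $|p-g|=o(\delta)$. The expected numbers of observations in this set therefore differ by at least $cn\delta^{1+d/2}$, and the standard deviations are at most $C(n\delta^{d/2})^{1/2}$. The ratio is at least $cA^{1+d/4}$, so Chebyshev's inequality gives the test.

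*Preparation for $0<j<d$.* Divide $\mathbb X$ into cubical cells of side $w\asymp\delta^{1/s}$, and put
$$N=\sqrt\delta/w,\qquad\mu^2=n\delta^2w^d.\tag{6}$$
Since $s<2$, $N$ grows at least like a power of $n$. Call a cell *raised* if the average of $p-g$ over it is at least $\delta/4$.

If the constant in $w$ is small, every point $x$ with $(p-g)(x)\ge\delta/2$ is within $\sqrt d\,w$ of the center of a raised cell. Indeed, on the nearby cells, $p-g$ differs by at most $Cw^s$ from an affine function that agrees with it at $x$. The point $x$ lies in the convex hull of $2^d$ nearby centers, and at one of them the affine function is at least $\delta/2$.

Except with probability $e^{-cn}$, the observations can be used to generate two independent Poisson processes of intensity $np/8$. Let $Y_I,Y_I'$ be their counts in the cell $I$, with mean $\lambda_I$. Put
$$\lambda_I^0=\frac n8\int_Ig,\qquad D_I=\frac{\lambda_I-\lambda_I^0}{\sqrt{\lambda_I^0}}.$$
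Under both hypotheses, $\lambda_I/\lambda_I^0\to1$ uniformly. Raised cells have $D_I\ge c\mu$. Under $\mathcal H_0$,
$$\sum_ID_I^4\le Cw^dn^{1/5}\to0,\tag{7}$$
because $w^d=O(n^{-d/(2s+d)})$ and $d/(2s+d)>1/5$.

*Case $d/2<j<d$.* Let $\omega_I=(1+\rho_I/\sqrt\delta)^{-j}$, where $\rho_I$ is the distance from $I$ to the critical point. Since $2j>d$, we have $\sum_I\omega_I^2\le CN^d$. Define
$$T=\sum_I\omega_I\,\frac{(Y_I-\lambda_I^0)^2-Y_I}{\lambda_I^0}.$$
Each fraction has mean $D_I^2$ and variance at most $C(1+D_I^2)$. Hence $\operatorname{Var}T\le C(N^d+\mathbb ET)$. Under $\mathcal H_0$, (7) and the Cauchy–Schwarz inequality give $\mathbb ET=o(N^{d/2})$.

Under the alternative, Lemma 6(a) assigns a point, and hence a nearby raised cell, to every $a\in\mathbb R^j$ with $|a|\le1/2$. Since $a=u/\sqrt{\delta+|v|^2}$, the set of $a$ assigned to $I$ has diameter at most $Cw/(\sqrt\delta+\rho_I)$. Its outer measure is thus at most $CN^{-j}\omega_I$. It follows that $\sum_{I\text{ raised}}\omega_I\ge cN^j$. By (1),
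$$\mathbb ET\ge c\mu^2N^j\ge cA^{\kappa}N^{d/2},\qquad \kappa=2+\tfrac ds-\big(j-\tfrac d2\big)\big(\tfrac1s-\tfrac12\big)>0 .$$
Chebyshev's inequality gives the test for large $A$.

*Case $0<j\le d/2$, $d\ge3$.* Here $\mu^2\ge cA^{2+d/s}$ and $\lambda_I^0\to\infty$. By Lemma 6(b), every alternative has a chain of $m=\lfloor cN\rfloor$ distinct raised cells whose consecutive centers are within $3\sqrt d\,w$. There are at most $w^{-d}C_2^m$ possible chains, where $C_2$ depends only on $d$.

Put $Z_I=(Y_I-\lambda_I^0)/\sqrt{\lambda_I^0}$, and reject if some chain has $\sum Z_I\ge(2+\log C_2)m$. Under $\mathcal H_0$, $\mathbb Ee^{Z_I}\le e$ for large $n$, so a union bound gives error at most $w^{-d}e^{-m}\to0$. Along a raised chain, the sum has mean at least $c\mu m$ and variance at most $2m$. For large $A$ the power therefore tends to $1$.

*Case $j=1$, $d=2$.* Here $\mu^2\asymp A^{2+2/s}/\sqrt{\log n}$, and $\lambda_I^0$ grows like a power of $n$. Record as a sign whether $Y_I$ is above or below the median of the Poisson law with mean $\lambda_I^0$. Break ties at random so that the sign is fair when $\lambda_I=\lambda_I^0$.

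The mean of this sign increases with $\lambda_I$. It is at most $C|D_I|$ in absolute value, by the total variation bound for Poisson laws. On raised cells it is at least $c\mu$, by monotonicity and the Berry–Esseen theorem. Let $B_I$ be the product of the signs obtained from $Y_I$ and $Y_I'$. Its mean satisfies $0\le\beta_I\le CD_I^2$, with $\beta_I\ge c\mu^2$ on raised cells.

Under $\mathcal H_0$, (7) gives $\sum\beta_I^2\to0$, so the $B_I$ are within total variation $o(1)$ of fair signs. Under the alternative, Lemma 6(b) shows that the raised cells follow a path of diameter at least $cN$, in units of $w$. This path stays within distance $CN\sqrt{\Delta_n/\delta}$ of the critical point. That distance is $o(N(\log N)^{1/4})$, because $\Delta_n/\delta=O((\log n)^{3s/(4s+4)})$ and $s<2$. Lemma 7 now gives the test for large $A$. □

*Proof of Theorem 3.* Fix $p\in\Sigma$ and condition on the first half of the sample. Each test removes $p$ with probability at most $\alpha/(2M)$. Together with (2), this proves honesty. The diameter bound follows from Theorem 1.

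Now let the true density $q$ be regular. The pilot has $O(n^{1/40})$ coefficients, each with mean absolute error $O(n^{-1/2})$. Its bias in $C^4$ decays faster than any power of $n$. So, with probability tending to one, $\|g-q\|_\infty\le n^{-9/20}$ and $g$ lies in any prescribed $C^4$ neighborhood of $q$.

On this event $q\in\mathcal H_0$, and Proposition 8 and its counterpart for lower margins give $\delta_i^+\le Cr_n(j_i)$ and $\delta_i^-\le Cr_n(d-j_i)$. With probability at least $1-\alpha-o(1)$, all the tests accept and $\|\widehat p-q\|_\infty\le\Delta_n$. Then every $p$ in (3) has $\|p-g\|_\infty\le3\Delta_n$, and hence $\pm(t_i(p)-t_i(g))\le\delta_i^\pm$. Finally, $|t_i(g)-t_i|\le n^{-9/20}=o(r_n(d))$. □

### B.3 Random membranes

For $S\subset\mathbb R^d$, let $\mathcal N(S)$ be the set of unit lattice cubes that meet $\mathcal B(0,4N)$ and are at distance at most $1$ from $S$. For $0<j<d$, put
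$$G_N=\begin{cases}1,&2j<d,\\ \log N,&2j=d=2,\\(\log N)^{j+1},&2j=d\ge4,\\N^{2j-d},&2j>d.\end{cases}$$

**Lemma 9.** *For large $N$ there is a random continuous map $F:\mathbb R^j\to\mathbb R^d$, with image $S$, that has the following properties. The constants depend only on $d$.*

*(i) $|F(y)-(y,0)|\le N/10$ for all $y$.*

*(ii) For $t\le1$, the $t$-neighborhood of $S$ has volume at most $Ct$ in every unit ball.*

*(iii) If $S'$ is an independent copy of $S$ and $0\le\lambda\le c/G_N$, then $\mathbb E\,e^{\lambda|\mathcal N(S)\cap\mathcal N(S')|}\le1+C\lambda G_N$.*

*Proof for $d\ge3$.* Let $\rho_\ell=2^{\ell-1}$ for $0\le\ell\le K$, where $N/2<\rho_K\le N$. Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]^j$, and supported in $(-1,1)^j$. With independent $\xi_{\ell k}$ uniform on $[-1,1]^{d-j}$, set
$$F(y)=(y,\varphi(y)),\qquad\varphi(y)=\sum_{\ell=0}^K\sigma_\ell\rho_\ell\sum_{k\in\mathbb Z^j}\xi_{\ell k}\,\chi(y/\rho_\ell-k),$$
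where
$$\sigma_\ell=\begin{cases}c\rho_\ell^{-1/(2d)},&2j<d,\\ c/K,&2j=d,\\ c(\rho_\ell/N)^{1/(2d)},&2j>d.\end{cases}$$
For small $c$ the sum $\sum\sigma_\ell$ is small. Then $\varphi$ is $1$-Lipschitz, and (i) and (ii) hold. Writing $\pi_\ell=(\sigma_\ell\rho_\ell)^{-(d-j)}$, we have $\sum_\ell\rho_\ell^j\pi_\ell\le CG_N$ in all three cases.

Let $Z=\{y\in\mathbb Z^j:|y|_\infty\le5N,\ |\varphi(y)-\varphi'(y)|\le C\}$. Then $|\mathcal N(S)\cap\mathcal N(S')|\le C|Z|$.

Take distinct lattice points $y_1,\dots,y_m$ in this range. For $k\ge2$, join $y_k$ to its nearest predecessor, at sup-distance $e_k$. This defines a spanning tree. Let $\ell_1=K$, and for $k\ge2$ let $\ell_k$ be the largest level with $\rho_{\ell_k}\le e_k/2$. Some bump of level $\ell_k$ equals $1$ at $y_k$ and vanishes at $y_1,\dots,y_{k-1}$. These $m$ bumps are distinct. Condition on $\varphi'$ and on all other coefficients, and reveal the coefficients of these bumps in order. This gives
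$$\mathbb P(y_1,\dots,y_m\in Z)\le C^m\prod_{k=1}^m\pi_{\ell_k}.$$

For a fixed labelled tree, the sum of this bound over all positions is at most $(CG_N)^m$. There are $m^{m-2}\le e^mm!$ labelled trees, and each set has $m!$ orderings. Hence $\mathbb E\binom{|Z|}m\le(CG_N)^m$. Now (iii) follows from $e^{C\lambda|Z|}=\sum_m(e^{C\lambda}-1)^m\binom{|Z|}m$. □

For $d=2$ this construction would give $(\log N)^2$ in place of $\log N$. To do better, we let the direction of the curve perform a random walk across scales, with no preferred axis.

*Proof for $d=2$.* Identify $\mathbb R^2$ with $\mathbb C$.

(Step 1: construction.) Given a Poisson process of intensity $\rho^{-2}$, call one of its points a *center* if no other point is within $6\rho$ of it. The probability $p_0>0$ that a given location is within $\rho$ of a center does not depend on $\rho$. Fix $b\in(1,2)$ with $b^4(1-p_0)<1$, and put
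$$\rho_\ell=b^\ell,\qquad K=\lceil\log_bN\rceil,\qquad\sigma=K^{-1/2}.$$

For each $0\le\ell<K$, take an independent such process with $\rho=\rho_\ell$. Give its points independent marks $\omega$, uniform on $[-\sigma,\sigma]$, and $\xi$, uniform on the unit disc. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. On the disc of radius $3\rho_\ell$ around each center $z$, define
$$\Psi_\ell(x)=x+\chi(|x-z|/\rho_\ell)\big[(e^{\mathrm i\omega}-1)(x-z)+\sigma\rho_\ell\xi\big].$$
Elsewhere let $\Psi_\ell(x)=x$. For large $N$ this is a diffeomorphism, and both it and its inverse satisfy
$$|\Psi-\mathrm{id}|\le4\sigma\rho_\ell,\qquad\|D\Psi-\mathrm{Id}\|\le C\sigma,\qquad\|D^2\Psi\|\le C\sigma/\rho_\ell.\tag{8}$$
The law of $\Psi_\ell$ is invariant under conjugation by translations and rotations. Its restriction to $\mathcal B(x,\rho_\ell)$ depends only on the marked points in $\mathcal B(x,10\rho_\ell)$.

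Let $S_K=\mathbb R$ and $S_\ell=\Psi_\ell^{-1}(S_{\ell+1})$. We take $S=S_0$, parametrized by $F=\Psi_0^{-1}\circ\dots\circ\Psi_{K-1}^{-1}$. The total displacement is at most $C\sigma N$, which gives (i).

(Step 2: geometry.) Call a properly embedded line *$\ell$-flat* if its curvature is at most $C_3\sigma/\rho_\ell$, and any two of its points at distance at most $4\rho_\ell$ are joined by an arc at most twice as long as that distance.

For large $C_3$ and small $\sigma$, a map with the derivative bounds in (8) takes $(\ell+1)$-flat curves to $\ell$-flat curves. Indeed, the new curvature is at most $((1+C\sigma)C_3/b+C)\sigma/\rho_\ell$. The bi-Lipschitz bound gives the arc condition with factor $3$. Such an arc turns by $O(\sigma)$, which improves the factor to $2$.

Hence $S_\ell$ is $\ell$-flat, and (ii) follows. Also, the part of an $\ell$-flat curve in a disc of radius $2\rho_\ell$ lies in one arc of length at most $8\rho_\ell$, and within $C\sigma\rho_\ell$ of a straight line.

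Next write $\Psi_\ell^{-1}=\mathrm{id}+H$. An arc of $S_{\ell+1}$ with length $\Lambda$ and unit tangent $e$ is mapped to an arc of length
$$\int|e+DH\,e|\le(1+C\sigma^2)\Lambda+\int\langle e,DH\,e\rangle\le(1+C\sigma^2)\Lambda+C\sigma\rho_\ell.$$
The last inequality follows by integrating by parts along the arc and using the curvature bound. We iterate from level $h$ down to level $0$. Since $\sigma^2K=1$, every realization satisfies
$$\operatorname{length}(S\cap\mathcal B(x,\rho_h))\le C\rho_h\qquad\text{for all }x\text{ and }0\le h\le K.\tag{9}$$

(Step 3: one-point and two-point bounds.) Let $C_0=4/(b-1)$ and
$$E_h(x)=\{\operatorname{dist}(x,S_h)\le C_0\sigma\rho_h\}.$$
By (8), $E_h(x)\subset E_{h+1}(x)$. We claim that for $h<h'\le K$, $k=h'-h$ and $c\rho_h\le|x-x'|\le\rho_h/2$,
$$\mathbb P(E_h(x)\mid S_{h'})\le Cb^{-k},\qquad\mathbb P(E_h(x)\cap E_h(x')\mid S_{h'})\le Cb^{-k}k^{-1/2}.\tag{10}$$
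Note that, given $S_{h'}$, these events depend only on the restrictions of $\Psi_\ell$ to $\mathcal B(x,\rho_\ell)$ for $h\le\ell<h'$.

Fix $S_{h'}$. Put $z_h=x$, $z_{\ell+1}=\Psi_\ell(z_\ell)$ and $\Phi_\ell(y)=\Psi_\ell(z_\ell+y)-z_{\ell+1}$. By translation invariance, the marked processes seen from the points $z_\ell$ are independent and have their original laws. We regard these recentered processes as the underlying random variables.

Let $J$ be the set of levels $\ell\in[h,h')$ at which a center is within $\rho_\ell$ of $z_\ell$. Each level belongs to $J$ independently with probability $p_0$. For $\ell\in J$, the map $\Phi_\ell$ agrees on $\mathcal B(0,\rho_\ell)$ with the rotation by the mark $\omega_\ell$. Redefine it to be this rotation everywhere, and let $\Phi=\Phi_{h'-1}\circ\dots\circ\Phi_h$. Since $1+C\sigma\le b$, the redefinition does not affect orbits that start in $\mathcal B(0,\rho_h)$. In that disc, $S_h-x$ therefore coincides with $\Phi^{-1}(S_{h'}-z_{h'})$.

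Condition on $J$, assume that it is nonempty, and let $\tau=\max J$. The mark $\xi_\tau$ contributes the summand $\sigma\rho_\tau\xi_\tau$ to $z_{h'}$ and does not enter $\Phi$. So, given $\Phi$, the point $z_{h'}$ has density at most $C(\sigma\rho_\tau)^{-2}$, and it lies in $\mathcal B(x,C_0\sigma\rho_{h'})$. At the cost of a factor $Cb^{2(h'-\tau)}$ in probability, we may replace $z_{h'}$ by an independent uniform point $U$ of this disc.

For $\ell\notin J$, the conditional law of $\Phi_\ell$ is invariant under conjugation by rotations about $0$. Moving all the rotations to the right shows that $\Phi$ has the law of $\widetilde\Phi\circ e^{\mathrm i\Omega}$. Here $\widetilde\Phi$ is the composition of the $\Phi_\ell$ with $\ell\notin J$, and $\Omega=\sum_{\ell\in J}\omega_\ell$ is independent of $\widetilde\Phi$. The curve $\Gamma=\widetilde\Phi^{-1}(S_{h'}-U)$ is $h$-flat and independent of $\Omega$.

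The event $E_h(x)$ now says that $\Gamma$ meets $B_0=\mathcal B(0,C_0\sigma\rho_h)$. This forces $\operatorname{dist}(U,S_{h'})\le\operatorname{diam}\widetilde\Phi(B_0)$. By the flatness of $S_{h'}$, its probability is at most
$$C\,\mathbb E\operatorname{diam}\widetilde\Phi(B_0)\,/(\sigma\rho_{h'}).$$
Given the centers, averaging over the marks yields $\mathbb E D\Psi_\ell=\mathrm{Id}+O(\sigma^2)$. With (8), each level therefore multiplies the expected length of a curve by at most $1+C\sigma^2$. Applying this to $\partial B_0$ bounds the expected diameter by $C\sigma\rho_h$, and the probability by $Cb^{-k}$.

If $\Gamma$ meets $B_0$, then $E_h(x')$ requires $e^{\mathrm i\Omega}(x'-x)$ to be within $C\sigma\rho_h$ of a line through $0$ determined by $\Gamma$. This confines $\Omega$, modulo $\pi$, to an interval of length $C\sigma$. The density of $\Omega/\sigma$ is unimodal and at most $C|J|^{-1/2}$. So this has probability at most $C(|J|^{-1/2}+\sigma)\le C|J|^{-1/2}$.

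Finally, the choice of $b$ gives
$$\mathbb P(J=\emptyset)\le b^{-4k},\qquad\mathbb E[b^{4(h'-\tau)};J\ne\emptyset]\le C,\qquad\mathbb E[|J|^{-1};J\ne\emptyset]\le C/k.$$
Averaging over $J$ with the Cauchy–Schwarz inequality proves (10).

(Step 4: many points.) Let $\mathcal Y_{-1}$ be a set of $m$ points of $\mathcal B(0,6N)$. For $0\le\ell\le K$, let $\mathcal Y_\ell$ be a maximal subset of $\mathcal Y_{\ell-1}$ with mutual distances greater than $20\rho_\ell$. Then $\mathcal Y_K$ is a single point. We call it the root and give it height $K$.

Every other point $y$ has a height $h(y)=\min\{\ell:y\notin\mathcal Y_\ell\}$, and we choose for it a parent in $\mathcal Y_{h(y)}$ within distance $20\rho_{h(y)}$. If $h(y)\ge1$, the distance to the parent exceeds $20\rho_{h(y)-1}$. Order the children of each point by increasing height. Let $h^+(y)$ be the height of the next sibling of $y$, or of its parent if there is none. We claim that
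$$\mathbb P\Big(\bigcap_yE_0(y)\Big)\le C^m\prod_yb^{-h(y)}\prod_{y\ne\text{root},\ h(y)\ge1}\big(1+h^+(y)-h(y)\big)^{-1/2}.\tag{11}$$

For each $y$, the heights of its children cut $[0,h(y))$ into intervals, some of which may be empty. There are $2m-1$ intervals in all. Fix $k_0$ with $b^{k_0}\ge40$. Discard the intervals of length at most $k_0$, which costs a constant factor each.

To a remaining interval $[h,h')$ of $y$, attach the event $E_{h+k_0}(y)$. If $h\ge1$, the interval begins at the height of a child $y'$, and we intersect this event with $E_{h+k_0}(y')$. All attached events are implied by $\bigcap_yE_0(y)$, and (10) applies to each of them.

The event attached to $[h,h')$ depends only on the levels $\ell\ge h'$ and on the marked points in its own region $\bigcup_{h\le\ell<h'}\{\ell\}\times\mathcal B(y,10\rho_\ell)$. These regions are disjoint, because $y\in\mathcal Y_\ell$ for $\ell<h(y)$. List the events in decreasing order of $h'$. Given the levels $\ell\ge h'$, each event is independent of those listed before it. Multiplying the bounds (10) gives (11).

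(Step 5: summation.) Fix $S'$. Let $V$ be Lebesgue measure restricted to the points of $\mathcal B(0,6N)$ within distance $6$ of $S'$. By (9), $V(\mathcal B(x,r))\le Cr$ for all $r\ge1$. Near each cube of $\mathcal N(S)\cap\mathcal N(S')$, the curve $S$ has an arc of unit length whose $\sigma$-neighborhood has $V$-measure at least $c\sigma$. These neighborhoods have bounded overlap, so
$$|\mathcal N(S)\cap\mathcal N(S')|\le C\sqrt K\int\mathbf 1_{E_0(x)}\,V(dx).$$

We bound the $m$-th moment of the integral using (11). Fix the labelled ordered tree and the heights, and integrate the positions starting from the leaves. The point $y$ contributes at most $Cb^{h(y)}$, which cancels the factor $b^{-h(y)}$.

Next sum over the heights, treating each $y$ before the point that defines $h^+(y)$. Each sum is at most $1+\sum_{k=0}^K(1+k)^{-1/2}\le C\sqrt K$. There are at most $4^mm!$ labelled ordered trees. Therefore
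$$\mathbb E\,|\mathcal N(S)\cap\mathcal N(S')|^m\le m!\,(CK)^m,$$
and (iii) follows by summing the exponential series. □

### B.4 The lower bound

*Proof of Theorem 4.* We use the second moment method [Ingster and Suslina, 2003]. Work in the Morse chart at $x_i$, and write $j=j_i$. Let $\delta=a\,\underline r_n(j)$ and $w=(A_2\delta)^{1/s}$, where we first choose $A_2$ large and then $a$ small. Define $N$ and $\mu$ by (6).

(Step 1: reduction.) We will construct a random function $f$, supported within distance $C\sqrt\delta$ of $x_i$, such that
$$|f|\le\delta,\qquad[f]_s\le\tfrac12(L-[q]_s),\qquad t_i(q+f)\ge t_i+\delta/4,\tag{12}$$
and such that, for an independent copy $f'$,
$$\mathbb E\exp\Big(2n\int ff'/q\Big)\le1+\eta^2.\tag{13}$$

Suppose that this is done. Then $\int f=o(\delta)$. For large $n$, the density $p_f=(q+f)/(1+\int f)$ belongs to $\Sigma$ and satisfies $t_i(p_f)\ge t_i+\delta/5$. Adding $f$ does not change the upper level sets at levels near the other critical values. By (4), $t_{i'}(p_f)=t_{i'}+o(\delta)$ for $i'\ne i$.

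The left side of (13) is the second moment of the likelihood ratio between the mixture of Poisson processes with intensity $2n(q+f)$ and the Poisson process with intensity $2nq$. Their total variation distance is thus at most $\eta$. Each process has at least $n$ points with probability $1-o(1)$, and $n$ of its points chosen at random form an i.i.d. sample from the normalized intensity. Hence $\mathbb E_f\mathbb P_{p_f}$ and $\mathbb P_q$ are within total variation $\eta+o(1)$.

By honesty, the event that $\widehat C$ contains one of the diagrams $\mathrm{Dgm}(p_f)$ has probability at least $1-\alpha-o(1)$ under the mixture. So it has probability at least $1-\alpha-\eta-o(1)$ under $q$, as required.

(Step 2: $j=0$ and $j=d$.) Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on the unit ball and vanishing outside the ball of radius $2$.

For $j=d$, take $f=\delta\chi(u/\sqrt\delta)$. Then $q+f\ge t_i+\delta$ in the chart and $[f]_s\le C\delta^{1-s/2}\to0$, so Lemma 6(c) gives (12). Also $n\int f^2\le Ca^{2+d/2}$, which gives (13).

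For $j=0$, take $f=\delta\chi((v-v_0)/w)$. Here $v_0$ is uniform among at least $cN^d$ points of $\{|v|^2\le\delta/2\}$ whose bumps have disjoint supports. Then $[f]_s\le C/A_2$, and Lemma 6(c) applied to the point $v_0$ gives (12). The left side of (13) is at most $1+CN^{-d}e^{C\mu^2}$. This tends to $1$ for small $a$, because $\mu^2\le Ca^{2+d/s}\log n$.

(Step 3: $0<j<d$.) Use the rescaled coordinates $z=(u,v)/w$, and take $F$ and $S$ from Lemma 9. We first shake the membrane at unit scale. This allows the perturbation to have mean zero while staying positive on a membrane.

Let $\chi_0$ be smooth, equal to $1$ on $[-\frac12,\frac12]^d$, and supported in $(-1,1)^d$. With independent $\zeta_k$ uniform on $[-1,1]^d$, put
$$\Theta(z)=z+c_0\sum_{k\in\mathbb Z^d}\zeta_k\,\chi_0(z-k).$$
For small $c_0$, this is a diffeomorphism that moves points by at most $1/2$. For each $z$, the point $\Theta(z)$ has density at most $C$.

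Let $\psi$ be a mollified indicator with values in $[0,1]$, equal to $1$ on $S$ and vanishing outside the $t$-neighborhood of $S$. By Lemma 9(ii), we can fix a constant $t\le1/2$ such that $\mathbb E_\zeta\psi(\Theta(z))\le1/2$ for all $z$. Let $\chi_1$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\mathcal B(0,3)$ and supported in $\mathcal B(0,4)$. Define
$$f=\delta\,\chi_1(z/N)\,\big[\psi(\Theta(z))-\mathbb E_\zeta\psi(\Theta(z))\big].$$
The function $f/\delta$ is bounded in $C^2$ in the variable $z$. Hence $[f]_s\le C\delta/w^s=C/A_2$.

To verify the last condition in (12), consider the following disc. It is $y\mapsto\Theta^{-1}(F(y))$ for $|y|\le2N$ and $y\mapsto(y,0)$ for $|y|\ge3N$, with linear interpolation in between. It stays within $N/5$ of $(y,0)$. Where $|y|\le2N$, we have $f\ge\delta/2$ and $q\ge t_i-\delta/25$ on the disc. On the rest of it, $f\ge-\delta/2$ and $q\ge t_i+3\delta$. Lemma 6(c) now gives (12).

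It remains to prove (13). Split $2n\int ff'/q$ into the contributions of the unit cubes in the variable $z$. Each contribution is at most $C\mu^2$ in absolute value, and it vanishes unless the cube belongs to $\mathcal N(S)\cap\mathcal N(S')$. Given $S$, $S'$ and $\zeta'$, the contributions have mean zero, and they fall into a bounded number of families of independent variables. Hölder's inequality and Hoeffding's lemma give
$$\mathbb E\exp\Big(2n\int ff'/q\Big)\le\mathbb E\exp\big(C\mu^4|\mathcal N(S)\cap\mathcal N(S')|\big).$$
Since $\mu^2\asymp n\delta^{2+d/s}$ and $N\asymp\delta^{1/2-1/s}$, the definition of $\underline r_n(j)$ makes $\mu^4G_N$ at most a constant times a positive power of $a$, in each of the four cases. For small $a$, Lemma 9(iii) yields (13). □
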